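# When Does Targeted Maximum Likelihood Stop After One Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a density is updated by maximizing the likelihood along a submodel whose score is the efficient influence curve of a parameter. For some parameters one update solves the efficient influence curve equation, whatever the starting density. We ask which parameters these are.

We work in the nonparametric model on an arbitrary sample space, with densities bounded above and below. The influence curve is assumed to be bounded, twice continuously differentiable in the density, and nondegenerate. For a real parameter, nondegenerate means that it takes at least four values.

For the exponential submodel we show that, locally and up to reparametrization, the only such Euclidean parameters are means plus multiples of Shannon entropy, all computed from one fixed coarsening of the data. For real parameters we also replace the exponential by an arbitrary analytic link. Only power links can stop in one step, and all but two of them do so exactly for weighted power integrals of a coarsened density. One exception is the square link, which stops in one step exactly when the efficiency bound is locally a function of the parameter. The other is the linear link, which we classify only under additional compactness and continuity conditions. Finally, we classify the nondegenerate real parameters for which logistic regression on a clever covariate stops in one step.

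## 1 Introduction

Consider $n$ independent draws from a density $p_0$, with empirical distribution $P_n$. Let $\Psi$ be a pathwise differentiable Euclidean parameter with efficient influence curve $D(p)$. The targeted maximum likelihood estimator (MLE) of van der Laan and Rubin (2006) moves an initial density $p$ to the maximizer of the likelihood in a submodel with score $D(p)$. This is repeated until the current density solves $P_nD(p)=0$. They propose two general purpose submodels:
$$p(\epsilon)=(1+\epsilon^\top D(p))\,p\qquad\text{and}\qquad p(\epsilon)\propto \exp(\epsilon^\top D(p))\,p. \tag{1}$$

In many of their examples no repetition is needed. The first submodel handles a distribution function in one step, and the second handles a mean in one step, from every starting density. They associate this behavior with linear parameters in convex models.

Linearity is not necessary, however. For $\Psi(p)=\int p\log p$ the exponential submodel is $p(\epsilon)\propto p^{1+\epsilon}$. Its score at every $\epsilon\neq-1$ is proportional to $D(p(\epsilon))$, so again one step suffices.

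In this article we ask for the complete list of such parameters. The property amounts to a nonlinear second order differential equation for a function on an infinite dimensional space, so one might expect many solutions. Under the smoothness and nondegeneracy conditions of Section 2, we show that for the exponential submodel *means and entropy account for all of them*. For every other parameter the first step leaves an error of exactly second order at some starting density and in some direction.

More generally, we study submodels $p(\epsilon)\propto\varphi(\epsilon^\top D(p))p$. For real parameters satisfying the same conditions, the results are summarized below. They hold locally and up to reparametrization. Here $p_{\mathcal G}$ is the density restricted to a fixed $\sigma$-field $\mathcal G$, and $c$ is a fixed bounded $\mathcal G$-measurable function.

| Link $\varphi(x)$ | Parameters that need only one step |
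|---|---|
| $e^x$ | $\int cp+\lambda\int p_{\mathcal G}\log p_{\mathcal G}$ |
| $(1+ax)^{1/a}$, $a\ne0,\frac12,1$ | $\int c\,p_{\mathcal G}^{1-a}$ |
| $(1+x/2)^2$ | those that determine their own efficiency bound |
| $1+x$ | mixing proportions, under the extra conditions of Theorem 3 |
| any other analytic link | none |

### 1.1 Organization of article.

Section 2 defines one-step parameters and states the main theorem. Section 3 computes the error left by the first step, which turns the question into a differential equation. Section 4 solves this equation by showing that the second derivative of the parameter must be a weighted conditional expectation, up to finite rank. Section 5 treats the two exceptional links, and Section 6 treats the logistic fluctuation of a regression. Section 7 discusses the assumptions and what remains open.

### 1.2 Some relevant literature.

Díaz and Rosenblum (2015) develop the exponential submodel as a general tool and compare it with a logistic link. Van der Laan and Gruber (2016) obtain one-step termination for general parameters by changing the submodel. Their universal least favorable submodel is defined by a differential equation, and is analyzed further by Liu, Lopatto and Malenica (2026). Our question is when this construction returns the elementary submodel one started with.

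Hou et al. (2026) note that it does so for moments and survival probabilities. Li and Gan (2025) study convergence of the iteration and give sufficient criteria for termination in one update. Van der Laan (2017) shows that one update solves the equation accurately enough when the initial estimator converges faster than $n^{-1/4}$. These results give examples and sufficient conditions. We know of no earlier determination of all the parameters.

In information geometry the power submodels are the $\alpha$-geodesics, with $\alpha=1-2a$ (Amari and Nagaoka, 2000). Gradient curves of divergences are known to be such geodesics (Fujiwara and Amari, 1995; Ay and Amari, 2015). This is essentially the easy half of our main theorem, and our contribution is the converse.

Three classical ideas enter the proof: a commutator argument of the type of Putnam (1954) and Kleinecke (1957), the characterization of conditional expectations as averaging operators (Moy, 1954), and the use of the Codazzi equation to identify umbilical hypersurfaces. We prove what we need of each.

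## 2 One-step parameters.

Let $\mu$ be a probability measure on an arbitrary measurable space. Let $\mathcal M$ consist of the densities $p$ with $\log p\in L^\infty=L^\infty(\mu)$, and write $Pf=\int fp\,d\mu$. Let $U\subset\mathcal M$ be open and connected in the supremum norm. Through Section 5 we assume the following smoothness condition.

**(S)** The parameter $\Psi:U\to\mathbb R^d$ has Fréchet derivative $h\mapsto\int D(p)h\,d\mu$, where $PD(p)=0$. The components $D_1,\dots,D_d$ of $D(p)$ are linearly independent, and $D:U\to(L^\infty)^d$ is twice continuously Fréchet differentiable.

A *link* is a $C^3$ function near zero with $\varphi(0)=\varphi'(0)=1$. Its *index* is $a=1-\varphi''(0)$. It defines the submodel
$$p(\epsilon)=\frac{\varphi(\epsilon^\top D(p))\,p}{P\varphi(\epsilon^\top D(p))},\qquad\text{with score } S_\epsilon=\nabla_\epsilon\log p(\epsilon).$$
The *power link* of index $a$ is $\varphi_a(x)=(1+ax)^{1/a}$, with $\varphi_0(x)=e^x$. The submodels (1) correspond to $a=1$ and $a=0$.

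As in Section 9 of van der Laan and Rubin (2006), we run the algorithm at the true distribution. The derivative of $PS_\epsilon$ at zero is $-PDD^\top$, which is invertible. So for $p_0$ near $p$ the likelihood equation $P_0S_\epsilon=0$ has a unique small root $\epsilon_0$, and this root is a local maximizer. The first step leaves the residual
$$\rho(p,p_0)=P_0D(p(\epsilon_0)).$$

**Definition 1** *The parameter is* one-step *for $\varphi$ if, for each $p\in U$, we have $\rho(p,p_0)=0$ for all $p_0$ near $p$. It is* nearly one-step *if, for each $p\in U$, we have $\rho(p,p_0)=o(\|p_0-p\|_\infty^2)$ as $p_0\to p$.*

The one-step property is equivalent to
$$D_j(p(\epsilon))\in\operatorname{span}(S_\epsilon)\quad\text{for all } j,\text{ all } p\in U\text{ and all small }\epsilon. \tag{2}$$
Sufficiency is clear. For necessity take $p_0=p(\epsilon)(1+u)$, where $u$ is small and orthogonal under $p(\epsilon)$ to $1$ and $S_\epsilon$. Then $\epsilon_0=\epsilon$, so $D(p(\epsilon))$ is orthogonal to every such $u$.

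### 2.1 Examples.

Let $\mathcal G$ be a sub-$\sigma$-field and put $p_{\mathcal G}=E_\mu(p\mid\mathcal G)$. Let $c$ be a bounded, $\mathcal G$-measurable, $\mathbb R^d$-valued function, and let $\lambda\in\mathbb R^d$. Write $L_p=\operatorname{span}(1,D_1(p),\dots,D_d(p))$.

**Example 1 (Means and entropy)** Consider
$$\Phi_0(p)=\int cp\,d\mu+\lambda\int p_{\mathcal G}\log p_{\mathcal G}\,d\mu. \tag{3}$$
This includes the Kullback–Leibler divergence of a marginal distribution from a fixed one. The influence curve is $c+\lambda\log p_{\mathcal G}$, centered. It is $\mathcal G$-measurable, so the exponential submodel satisfies
$$\log p(\epsilon)_{\mathcal G}=\log p_{\mathcal G}+\epsilon^\top D(p)+\text{constant}.$$
Hence $L_{p(\epsilon)}\subset L_p=\operatorname{span}(1,S_\epsilon)$. Since $D(p(\epsilon))$ and $S_\epsilon$ are both centered under $p(\epsilon)$, this gives (2).

**Example 2 (Power integrals)** For $a\ne0,1$ consider
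$$\Phi_a(p)=\int c\,p_{\mathcal G}^{1-a}\,d\mu. \tag{4}$$
Now $L_p=\operatorname{span}(1,cp_{\mathcal G}^{-a})$. With the link $\varphi_a$ we have $p(\epsilon)_{\mathcal G}^{-a}\propto p_{\mathcal G}^{-a}/(1+a\epsilon^\top D)$. Therefore
$$L_{p(\epsilon)}\subset (1+a\epsilon^\top D)^{-1}L_p=\operatorname{span}(1,S_\epsilon),$$
and (2) holds. For instance, $\int p^2$ is one-step for the submodel $p(\epsilon)\propto p/(1-\epsilon D(p))$.

With the natural versions of the functions, these identities hold pointwise. So in both examples the first step also solves $P_nD=0$ for every sample whose likelihood has an interior maximum in the submodel.

### 2.2 The classification.

We use the following nondegeneracy condition.

**(N)** At every $p\in U$ the following holds. If $d=1$, the essential range of $D(p)$ has at least four points. If $d\ge2$, the functions $1$, $D_i$ and $D_iD_j$ $(i\le j)$ are linearly independent.

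If the requirement holds at one density, it holds in a neighborhood of that density.

**Theorem 1** *Assume (S) and (N). Let $\varphi$ be a link of index $a\notin\{\frac12,1\}$. If $d\ge2$, assume also that $a\ne-1$. The following statements are equivalent.*

1. *$\Psi$ is nearly one-step for $\varphi$.*
2. *$\Psi$ is one-step for the power link $\varphi_a$.*
3. *There is a single parameter $\Phi_a$, of the form (3) if $a=0$ and (4) otherwise, such that near each point of $U$ we have $\Psi=h\circ\Phi_a$ for a local diffeomorphism $h$ of $\mathbb R^d$.*

Reparametrization changes neither $L_p$ nor the submodel. Thus the examples show that 3 implies 2. We show in Section 3 that 2 implies 1, and in Section 4 that 1 implies 3.

## 3 The error left by the first step.

It is convenient to allow unnormalized densities, by setting $\Psi(tp)=\Psi(p)$ and $D(tp)=D(p)/t$ for $t>0$. For bounded $u,v$ write
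$$\langle u,v\rangle=\int uvp\,d\mu,\qquad \delta_uF(p)=\frac{d}{dt}F(pe^{tu})\Big|_{t=0}.$$
The direction $u$ is always held fixed in $\delta_u$, so these derivatives commute.

Define operators on $L^\infty$ by $B_ju=\delta_uD_j$. From $\delta_u\Psi_j=\langle D_j,u\rangle$ we get $\delta_v\delta_u\Psi_j=\langle B_jv,u\rangle+\langle D_j,uv\rangle$. Together with homogeneity and the symmetry of the second derivative of $D$, this gives
$$B_j\text{ is symmetric},\qquad B_j1=-D_j,\qquad(\delta_vB_j)u=(\delta_uB_j)v. \tag{5}$$
Symmetry of an operator always refers to $\langle\cdot,\cdot\rangle$. A symmetric bounded operator on $L^\infty$ is bounded on $L^1$ by duality, and hence on $L^2$ by interpolation.

Write $L=L_p$ and $L_0=\operatorname{span}(D_1,\dots,D_d)$. Let $V$ be the space of bounded functions orthogonal to $L$, and let $\Pi$ be the orthogonal projection onto $V$. We write $\equiv$ for equality modulo $L$. We identify a function with multiplication by it, and put $[X,Y]=XY-YX$.

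**Result 1** *Let $\varphi$ have index $a$. Fix $p\in U$ and write $p_0=p(1+\eta+u)$ with $\eta\in L_0$ and $u\in V$. Then, with $r=\|p_0-p\|_\infty$,*
$$\rho(p,p_0)=\langle\delta_\eta D+a\eta D,\;u\rangle+O(r^3).$$
*Consequently $\Psi$ is nearly one-step if and only if, at every $p$,*
$$\delta_\eta D_j+a\eta D_j\in L\qquad\text{for all }\eta\in L\text{ and all }j. \tag{6}$$

**Proof.** Expanding the likelihood equation gives $\epsilon_0^\top D=\eta+O(r^2)$. Hence, in the supremum norm,
$$\begin{aligned}
p_0-p(\epsilon_0)&=up+O(r^2),\\
D(p(\epsilon_0))&=D+\delta_\eta D+O(r^2),\\
S_{\epsilon_0}&=D-a\eta D+\text{constant}+O(r^2).
\end{aligned}$$
The last two functions are centered under $p(\epsilon_0)$, and $P_0S_{\epsilon_0}=0$. Therefore
$$\rho=\int\{D(p(\epsilon_0))-S_{\epsilon_0}\}\{p_0-p(\epsilon_0)\}\,d\mu,$$
which gives the expansion. The leading term vanishes for all $\eta$ and $u$ exactly when (6) holds for $\eta\in L_0$. The case $\eta=1$ holds by (5), and (6) is unaffected by rescaling $p$. □

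Condition (6) depends on the link only through its index. So 2 implies 1 in Theorem 1.

**Example 3 (Linear parameters)** For a vector of means we have $\delta_\eta D_j\in L$, and (6) says that $aD_iD_j\in L$. If $a\ne0$, then $L$ must be an algebra, and so it is spanned by the indicators of a finite partition. This explains why the linear submodel stops in one step for a distribution function at finitely many points, but not for the mean of a continuous variable.

**Result 2** *Let $d=1$ and assume (S) and (N). If $\Psi$ is one-step for a link $\varphi$ that is analytic near zero, then $\varphi$ is a power link near zero.*

**Proof.** Let $a$ be the index of $\varphi$. By (6), $\delta_\eta(p^a\ell)\in p^aL_p$ for $\ell\in\{1,D\}$ and $\eta\in L_p$. So along any curve whose logarithmic derivative lies in $L_p$, this basis of $p^aL_p$ solves a linear differential equation, and the space $p^aL_p$ is constant.

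By (2), the curve $p\,\varphi(tD(p))$ is of this kind. Thus $D\chi(tD)\in L_p$ for small $t$, where $\chi=\varphi^{a-1}\varphi'$. If $\chi$ were not constant, some power $D^m$ with $m\ge2$ would lie in $L_p$. But the graph of $x^m$ meets a line in at most three points, which contradicts (N). So $\chi=1$, and $\varphi=\varphi_a$. □

In particular, under these assumptions the logistic link of Díaz and Rosenblum (2015) has no one-step real parameters.

## 4 The second derivative of a one-step parameter is a weighted conditional expectation.

Throughout this section we assume (6).

### 4.1 Commutation relations.

For $b\in\mathbb R^d$ put
$$\omega=b^\top D,\qquad B=\sum_jb_jB_j,\qquad C=B+a\omega.$$
By (6), the symmetric operator $C$ preserves $L$, and hence also $V$. Let $A$ be its restriction to $V$. Let $M_m$ be the operator $u\mapsto\Pi(\omega^mu)$ on $V$, so that $M_0$ is the identity. The next lemma does not use (N).

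**Lemma 1** *Suppose that $A$ commutes with $M_0,\dots,M_m$ for all $(p,b)$, and that $1+(m-2)a\ne0$. Then $A$ commutes with $M_{m+1}$ for all $(p,b)$.*

**Proof.** By (6) we have $B\omega+a\omega^2=\alpha+b'^\top D$, where $\alpha$ and $b'$ are $C^1$ functions of $p$. Apply $\delta_u$ and use (5):
$$(\delta_\omega B)u+B^2u+2a\omega Bu\equiv\sum_jb'_jB_ju.$$
Now move $(p,b)$ along the curve $p_t=pe^{t\omega}$, $b_t=b-tb'$, and let a dot denote the derivative at $t=0$. Then $\dot\omega=\alpha-a\omega^2$ and $\dot Bu\equiv-B^2u-2a\omega Bu$. Substituting $B=C-a\omega$ gives
$$\dot Cu\equiv(a\alpha-C^2+a[C,\omega])u. \tag{7}$$

Let $\ell$ be $1$ or one of the $D_j$. By (6), $\dot\ell\equiv-a\omega\ell$. Hence a differentiable curve $u_t$ with $u_0=u\in V$ satisfies
$$\frac d{dt}\langle u_t,\ell_t\rangle_{p_t}\Big|_{t=0}=\langle\dot u+(1-a)\omega u,\;\ell\rangle.$$
This has two consequences. First, every curve $u_t\in V_t$ has $\dot u+(1-a)\omega u\in V$. Second, every $u\in V$ extends to a curve in $V_t$ with $\dot u=(a-1)\omega u$, namely $u_t=\Pi_t\{u+t(a-1)\omega u\}$.

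Extend $u,v\in V$ in this way, and let $y_t=C_tu_t\in V_t$. The function $\dot y+(1-a)\omega y$ lies in $V$ and equals $\dot Cu+(a-1)[C,\omega]u$. Applying $\Pi$ and using (7), we obtain
$$\dot y=(a-1)\omega y+\{a\alpha-A^2+(2a-1)[A,M_1]\}u.$$

By hypothesis, $\langle y_t,\omega_t^mv_t\rangle_{p_t}$ is symmetric in $(u,v)$ for every $t$. Its derivative at zero is $\langle Xu,v\rangle$, where
$$X=(2a-1-ma)M_{m+1}A+m\alpha M_{m-1}A+M_m\{a\alpha-A^2+(2a-1)[A,M_1]\}$$
and the middle term is absent if $m=0$. So $X$ is symmetric.

If $m=0$, then $X$ is $(2a-1)AM_1$ plus a symmetric operator. If $m\ge1$, it is $(2a-1-ma)M_{m+1}A$ plus a symmetric operator. A product of two symmetric operators is symmetric only if they commute. □

For $m=0,1,2,3$ the factors in Lemma 1 are $1-2a$, $1-a$, $1$ and $1+a$. This is the source of the excluded indices. From now on we assume the hypotheses of Theorem 1. Then $A$ commutes with $M_1$ and $M_2$, and also with $M_3$ and $M_4$ if $d\ge2$.

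### 4.2 Removing the projections.

**Lemma 2** *Let $T_t$ be a norm differentiable curve of bounded operators on $L^\infty$, and let $f_t$ be a differentiable curve of real functions in $L^\infty$. If $[T_t,f_t]=0$ for all $t$, then $[\dot T,f]=[T,\dot f]=0$.*

**Proof.** The operator $Y=[\dot T,f]=-[T,\dot f]$ commutes with $f$, because $T$ and $\dot f$ both do. On the complexified space it follows that $e^{-irf}\dot Te^{irf}=\dot T+irY$ for all real $r$. The left side is bounded in $r$, so $Y=0$. □

**Lemma 3** *There are symmetric operators $T=(T_1,\dots,T_d)$, each commuting with every $D_i$, such that*
$$\delta_uD=Tu+\nu(u)+\beta(u)D,\qquad \kappa:=T1=\lambda-aD. \tag{8}$$
*Here $\lambda$ and $\nu(u)$ are vectors in $\mathbb R^d$, and $\beta(u)$ is a $d\times d$ matrix. All these objects are $C^1$ in $p$.*

**Proof.** Fix $b\ne0$. With respect to the orthogonal decomposition $\mathbb R1\oplus L_0\oplus V$, multiplication by $\omega$ is block tridiagonal. Call two of its blocks $J:V\to L_0$ and $N:L_0\to L_0$. By (N), the map $J^*\ell=\Pi(\omega\ell)$ is injective, so $J$ is onto.

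Let $R\ell=\omega\langle\omega,\ell\rangle/\langle1,1\rangle$. Multiplying out the blocks gives
$$\begin{aligned}
M_2&=J^*J+M_1^2,\\
M_3&=J^*NJ+(\text{a polynomial in }M_1,\ J^*J),\\
M_4&=J^*(N^2+R)J+(\text{a polynomial in }M_1,\ J^*J,\ J^*NJ).
\end{aligned}$$

Since $A$ commutes with $J^*J$, it preserves the range of $J^*$. Thus $AJ^*=J^*\Lambda$, where $\Lambda=(JJ^*)^{-1}JAJ^*$. For any operator $K$ on $L_0$,
$$[A,J^*KJ]=J^*(\Lambda K-K\Lambda^*)J.$$
Taking $K=I$ shows that $\Lambda$ is symmetric. If $d\ge2$, the choices $K=N$ and $K=N^2+R$ show that $\Lambda$ commutes with $N$ and $R$. If $d=1$, this is automatic. In particular $\Lambda\omega=\lambda_b\omega$ for some number $\lambda_b$.

It follows that the block diagonal operator $\tilde A_b=\lambda_b\oplus\Lambda\oplus A$ commutes with $\omega$. The formulas show that it is $C^1$ in $(p,b)$. Applying Lemma 2 with $b$ varying, we find that $\tilde A_b$ commutes with every $D_i$.

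Now put $T_j=\tilde A_{e_j}-aD_j$ and $\lambda_j=\lambda_{e_j}$. The operator $B_j-T_j$ has range in $L$, which gives (8). □

### 4.3 The conditional expectation.

Let $\mathcal G_p$ be the $\sigma$-field generated, modulo null sets, by the $D_j$ and all the functions $T_ju$. Write $\bar E$ for conditional expectation given $\mathcal G_p$ under the normalized density $p$. Let $\operatorname{Cov}$ and $\operatorname{Var}$ be the corresponding conditional covariance and variance.

**Lemma 4** *For all bounded $u$ and $v$,*
$$Tu=\kappa\,\bar Eu, \tag{9}$$
$$\bar E\{(\delta_vT)u\}=\bar Eu\;\delta_v\kappa+\kappa\operatorname{Cov}(u,v), \tag{10}$$
$$\delta_v\kappa=\beta(v)\kappa-a\kappa\,\bar Ev. \tag{11}$$
*Moreover, each $T_j$ commutes with each of the functions $(\delta_vT_i)u$.*

**Proof.** Apply Lemma 2 to $[T_j,D_i]=0$, now with $p$ varying. It shows that $\delta_vT_j$ commutes with $D_i$, and that $T_j$ commutes with $\delta_uD_i$. By (8), $T_j$ therefore commutes with the function $T_iu$, at every $p$. Apply Lemma 2 to this new relation. It shows that $\delta_vT_j$ commutes with $T_iu$, and it gives the last assertion of the lemma.

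Differentiating the symmetry of $T_j$ shows that $\delta_vT_j+vT_j$ is symmetric. So $T_j$ and $\delta_vT_j$ are both bounded on $L^2$. The bounded functions that commute with such an operator form an algebra closed under bounded pointwise convergence. By the monotone class theorem, both operators commute with every bounded $\mathcal G_p$-measurable function $g$. In particular $Tg=g\kappa$ and $(\delta_vT)g=g\,\delta_v\kappa$.

Symmetry now gives
$$\langle Tu,g\rangle=\langle u,\kappa g\rangle,\qquad
\langle(\delta_vT)u+vTu,\;g\rangle=\langle u,\;g\,\delta_v\kappa+v\kappa g\rangle.$$
The functions $Tu$, $\kappa$ and $\delta_v\kappa$ are $\mathcal G_p$-measurable, by the definition of $\mathcal G_p$ and (8). This proves (9) and (10).

It remains to prove (11). From (8) and (9),
$$\delta_v\kappa=\beta(v)\kappa-a\kappa\bar Ev+\gamma(v),\qquad\gamma(v):=\delta_v\lambda-a\nu(v)-\beta(v)\lambda\in\mathbb R^d.$$
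Also by (8), $\delta_v\delta_uD\equiv(\delta_vT)u+\beta(u)Tv$, and the left side is symmetric in $(u,v)$. Apply $\bar E$, substitute (9), (10) and the last display, and subtract the same expression with $u$ and $v$ exchanged. What remains is
$$\gamma(v)\bar Eu-\gamma(u)\bar Ev\equiv0.$$
By (N), $L$ has codimension at least two in $L^\infty(\mathcal G_p)$. Given $v$, we can therefore choose a bounded $\mathcal G_p$-measurable $u$ outside $L+\mathbb R\bar Ev$. Hence $\gamma(v)=0$. □

### 4.4 The coarsening does not depend on the density.

Any two points of our domain are joined by finitely many segments $t\mapsto pe^{tv}$. On such a segment, Gronwall's inequality shows that a function $m\ge0$ with $|m'|\le\text{const}\cdot m$ vanishes everywhere or nowhere.

**Lemma 5** *There is a single $\sigma$-field $\mathcal G$ such that (9) and (11) hold at every $p$ with $\bar E=E_p(\cdot\mid\mathcal G)$.*

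**Proof.** By (11), Gronwall's inequality applies to $\int_Z|\kappa|^2d\mu$ for any fixed set $Z$. So the set $Z=\{\kappa=0\}$ does not depend on $p$.

If $a=0$, then $\kappa=\lambda$ is a constant function, so $Z$ is null or the whole space. In the second case $T=0$, and we take $\mathcal G$ to be the full $\sigma$-field. If $a\ne0$, then on $Z$ we have $D=\lambda/a$ and $Tu=0$. In all remaining cases, then, $Z\in\mathcal G_p$ and every $\mathcal G_p$-measurable function is almost everywhere constant on $Z$.

Let $h=(\delta_vT_i)u$. It vanishes on $Z$, because $T_iu$ does so for every $p$. It commutes with each $T_j$, so $\kappa\bar Eh=Th=h\kappa$, and $h=\bar Eh$ off $Z$. Thus $h$ is $\mathcal G_p$-measurable, and (10) holds without the outer $\bar E$.

For fixed $u$ consider
$$F=\kappa^\top T(u^2)-|Tu|^2=|\kappa|^2\operatorname{Var}(u).$$
The first expression shows that $F$ is a $C^1$ function of $p$ with values in $L^\infty$. By (10),
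$$\delta_vF=2\kappa^\top\delta_v\kappa\,\operatorname{Var}(u)+|\kappa|^2\,\bar E\{(u-\bar Eu)^2(v-\bar Ev)\}.$$
With (11) this gives $|\delta_vF|\le\text{const}\cdot F$ along a segment. So $\int F\,d\mu$ vanishes everywhere or nowhere.

Suppose $u$ is $\mathcal G_p$-measurable at one density. Then $u$ is constant on $Z$, and at every density its conditional variance vanishes off $Z$. Hence it is $\mathcal G_p$-measurable at every density. □

### 4.5 Completion of the proof of Theorem 1.

We have $\delta_v\log p_{\mathcal G}=E_p(v\mid\mathcal G)$. If $a\ne0$, equation (11) therefore becomes
$$\delta_v(p_{\mathcal G}^a\kappa)=\beta(v)\,p_{\mathcal G}^a\kappa.$$
Integrating this linear equation from a base point gives $\kappa=\Gamma(p)\,c\,p_{\mathcal G}^{-a}$. Here $\Gamma(p)$ is an invertible matrix, and $c$ is a fixed bounded $\mathcal G$-measurable function. Thus $L_p=\operatorname{span}(1,cp_{\mathcal G}^{-a})$.

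If $a=0$, equations (8), (9) and (11) give
$$\delta_v\lambda=\beta(v)\lambda,\qquad
\delta_v(D-\lambda\log p_{\mathcal G})=\nu(v)+\beta(v)(D-\lambda\log p_{\mathcal G}).$$
Modulo constant functions, the second equation is the same linear equation as the first. Hence
$$D=\Gamma(p)(c+\lambda^0\log p_{\mathcal G})+\text{constant},$$
where $\lambda^0$ and $c$ are the values of $\lambda$ and $D-\lambda\log p_{\mathcal G}$ at the base point.

In either case the influence curves of $\Psi$ and of the corresponding $\Phi_a$ span the same $d$-dimensional space at each $p\in U$. Two submersions whose derivatives have the same kernels are locally reparametrizations of each other. So 1 implies 3, and Theorem 1 is proved. □

## 5 The two exceptional links.

In this section $d=1$, and we write $B=B_1$.

### 5.1 The square link.

**Theorem 2** *Assume (S). Then $\Psi$ is one-step for $\varphi(x)=(1+x/2)^2$ if and only if the efficiency bound $PD(p)^2$ is locally a function of $\Psi(p)$.*

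**Proof.** We have $\delta_u\langle D,D\rangle=2\langle BD+D^2/2,u\rangle$. So (6) with $a=\frac12$ says exactly that $PD^2$ has derivative zero along the level sets of $\Psi$. This proves necessity.

For sufficiency, reparametrize locally so that $PD^2=1$. Then $BD+D^2/2$ is a constant function, and by (5) its mean is $-\frac12$. Let $p_t$ solve $\frac d{dt}\log p_t=D(p_t)$, starting at $p$. The function $y_t=\sqrt{p_t}$ satisfies $y''=(BD/2+D^2/4)y=-y/4$. Hence
$$p_t=p\,\{\cos(t/2)+D(p)\sin(t/2)\}^2.$$
This is the square submodel with $\epsilon=2\tan(t/2)$, so (2) holds. □

The condition is that of having a variance stabilizing transformation. The proof uses the familiar fact that gradient curves of a distance function are geodesics, here on the sphere of root densities.

For an example beyond (4), take $\Psi(p)=\sum_{j=1}^m(\int c_j\sqrt p\,d\mu)^2$ with bounded orthonormal functions $c_j$ and $m\ge2$. Its efficiency bound is $\Psi(1-\Psi)$.

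### 5.2 The linear link.

The calculation in Example 2 shows that $\int c\log p_{\mathcal G}\,d\mu$ is one-step for the linear submodel. There is also an example of a different kind. For bounded $f$ let
$$s_f(p)=\arg\max_sP\log(1+sf),$$
on a set of densities where the maximum is interior. This is the mixing proportion obtained by fitting a mixture of two known components by maximum likelihood. It is also the Lagrange multiplier of empirical likelihood (Owen, 1988).

Its influence curve is proportional to $f/(1+sf)$, where $s=s_f(p)$. So the linear submodel consists of the densities $p(1+s'f)/(1+sf)$. At such a density $s_f=s'$, and the score is proportional to $f/(1+s'f)$. Thus (2) holds.

The next theorem gives a converse for parameters with a compact second derivative. These include U-statistic parameters with bounded kernels and smooth functions of finitely many bounded means.

**Theorem 3** *Assume (S), and suppose that at every $p\in U$:*

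- *the operator $B$ is compact on $L^2(P)$;*
- *the distribution of $D(p)$ has a Lebesgue density whose support is an interval, and which is locally bounded away from zero in the interior of that interval.*

*Then $\Psi$ is one-step for the linear submodel if and only if it is locally a reparametrization of some $s_f$.*

**Proof.** Sufficiency was shown above. Suppose that $\Psi$ is one-step. Lemma 1 with $m=0$ and $a=1$ shows that the compact symmetric operator $\Pi B\Pi=A-M_1$ commutes with $M_1$. If it were nonzero, $M_1$ would preserve a finite dimensional eigenspace of it. Then $M_1$ would have an eigenvector $u$ in the $L^2$ closure of $V$, with eigenvalue $z$, say.

The function $(D-z)u$ lies in $L$ and has mean zero. Since $D$ has no atoms, $u$ is a nonzero multiple of $D/(D-z)$. The relation $\langle u,D\rangle=0$ forces $z$ into the interior of the support of $D$. If $z=0$, then $u$ is constant, which contradicts $\langle u,1\rangle=0$. If $z\ne0$, then $u$ is not square integrable. Hence $\Pi B\Pi=0$.

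For $u\in V$ we now have $Bu\in L$ and $\langle Bu,1\rangle=-\langle u,D\rangle=0$. So $\delta_uD$ is a multiple of $D$, and the direction of $D$ is constant on connected level sets of $\Psi$.

Fix $p^0\in U$ and put $f=D(p^0)$. The curve $p^0(1+sf)$ crosses each nearby level set. By (2), $D$ is proportional to $f/(1+sf)$ at the crossing point, and therefore on that whole local level set. The identity $PD(p)=0$ then says that $s_f(p)=s$ there. □

Under the same conditions, Theorem 1 leaves only means for the exponential submodel, because a conditional expectation of infinite rank is not compact.

## 6 Logistic regression on a clever covariate.

In causal inference one often fluctuates only a binary regression $Q(x)=\Pr(Y=1\mid X=x)$, as in Moore and van der Laan (2009). The distribution $\mu$ of $X$, which includes the treatment mechanism, is held fixed.

Let $\theta=\operatorname{logit}Q$ range over a connected open subset of $L^\infty(\mu)$. In this section $\delta_u$ is the derivative along $\theta+tu$, and $\langle u,v\rangle=\int uvQ(1-Q)\,d\mu$. Let $\Psi$ be a real parameter with $\delta_u\Psi=\langle H,u\rangle$. The function $H=H(\theta)$ is the clever covariate, and the submodel is $\theta+\epsilon H(\theta)$.

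Call $\Psi$ one-step if, for every $\theta$ and every true regression $Q_0$ near $Q$, the first update $\theta^1$ solves
$$\int H(\theta^1)(Q_0-Q^1)\,d\mu=0.$$
As for (2), this holds if and only if $H(\theta+\epsilon H(\theta))$ is proportional to $H(\theta)$ for small $\epsilon$. Put $\tau=1-2Q$.

**Theorem 4** *Suppose that $\theta\mapsto H(\theta)\in L^\infty$ is twice continuously differentiable. Suppose also that at every $\theta$ the functions $1$, $\tau H$ and $(1+\tau^2)H^2$ are linearly independent on $\{H\ne0\}$. Then $\Psi$ is one-step if and only if it is locally a reparametrization of*
$$\int_E\big[cQ+\lambda\{Q\log Q+(1-Q)\log(1-Q)\}\big]\,d\mu$$
*for a fixed set $E$, bounded function $c$ and number $\lambda$.*

**Proof.** The displayed parameter has $H=1_E(c+\lambda\theta)$, which the update multiplies by $1+\lambda\epsilon$. This proves sufficiency.

*Commutation relations.* Suppose that $\Psi$ is one-step. The operator $Bu=\delta_uH$ is symmetric, and $BH=b'H$ for a scalar $b'$. Let $V$ be the space of bounded functions orthogonal to $H$, let $\Pi$ be the projection onto $V$, and let $A=B|_V$. Put $f=\tau H$ and $g=(1+\tau^2)H^2$. For a function $h$, let $M_h$ be the operator $u\mapsto\Pi(hu)$ on $V$.

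We argue as in Lemma 1. Move along $\theta+tH$, and multiply $H$ and $B$ by $1-tb'$. Then $\dot H=0$, and differentiating $BH=b'H$ gives $\dot Bu=-B^2u$ modulo $H$. The weight $Q(1-Q)$ has logarithmic derivative $f$. So elements of $V$ extend to curves in $V_t$ with $\dot u=-fu$, and $y=Bu$ then satisfies
$$\dot y=-fy-A^2u-[A,M_f]u.$$
For any differentiable curve of functions $h_t$ it follows that
$$\frac d{dt}\langle y,hv\rangle=\langle y,(\dot h-fh)v\rangle-\langle A^2u+[A,M_f]u,\;hv\rangle.$$
For $h=1$ the left side is symmetric in $(u,v)$, which gives $[A,M_f]=0$. The left side is then also symmetric for $h=f$. Since $\delta_u\tau=-(1-\tau^2)u/2$, we have $\dot f-f^2=-g/2$. Hence $[A,M_g]=0$.

*Removing the projection.* By assumption, $\xi=\Pi(fH)$ and $\zeta=\Pi(gH)$ are linearly independent. The operator $A$ commutes with
$$[M_f,M_g]=(\zeta\otimes\xi-\xi\otimes\zeta)/\langle H,H\rangle.$$
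This is a nonzero antisymmetric operator on the plane spanned by $\xi$ and $\zeta$. So the symmetric operator $A$ preserves that plane and equals a scalar $\lambda$ on it.

Let $T$ equal $A$ on $V$ and $\lambda$ on $\mathbb RH$. Then $T$ is symmetric, is $C^1$ in $\theta$, and commutes with $f$ and $g$. Moreover $\delta_uH=Tu+\beta(u)H$ for a scalar $\beta(u)$.

*Identifying $T$.* The operator $T$ commutes with $f$ and with $H^2=g-f^2$. By Lemma 2 it commutes with their derivatives, and hence with
$$H^2\delta_uf-\tfrac12f\,\delta_u(H^2)=-\tfrac12(1-\tau^2)H^3u.$$
Since $1-\tau^2$ is bounded away from zero, $T$ commutes with $H^3u$ for every bounded $u$. Therefore $T(H^4u)=H^3u\,TH=\lambda H^4u$. By symmetry,
$$H\cdot(T-\lambda)v=0\qquad\text{for all bounded }v.$$
Apply $\delta_u$ to this identity and multiply by $(T-\lambda)v$. The result is $Tu\cdot(T-\lambda)v=0$ for all $u$ and $v$.

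If $\lambda=0$, this gives $T=0$. Otherwise, taking $u$ or $v$ equal to $1$ shows that $T$ is multiplication by $\kappa=T1=\lambda1_E$, for a set $E\supset\{H\ne0\}$. In both cases $\delta_uH=\kappa u+\beta(u)H$ and $H(\kappa-\lambda)=0$.

*Integration.* On $\{H\ne0\}$ we have $\kappa=\lambda$ and $\delta_v\kappa=\delta_v\lambda$. Put $\gamma(v)=\delta_v\lambda-\beta(v)\lambda$. The symmetry of $\delta_v\delta_uH$ shows that $\gamma(v)u-\gamma(u)v$ is a multiple of $H$ on that set. The set carries three linearly independent functions, so $\gamma=0$.

Thus $\lambda$ vanishes everywhere or nowhere. In the first case $H$ has a fixed direction $c$, and we take $E$ to be the whole space. In the second case the indicator $1_E=\kappa/\lambda$ is continuous in $L^\infty$, so $E$ is fixed. Then $\delta_u(H/\lambda)=1_Eu$, and $H$ is proportional to $1_E(c+\theta)$ for a fixed $c$. □

It is well known that one step suffices when the clever covariate does not involve $Q$, as for the marginal causal effect. Under its assumptions, Theorem 4 gives the converse up to a scalar factor, with conditional entropy as the only exception.

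## 7 Discussion.

Under our regularity conditions, the behavior seen in the first examples of targeted maximum likelihood is rare. With the exponential submodel it characterizes means and entropy. Outside that list, Result 1 shows that the second order bound on the error of a single step cannot be improved. Removing that error requires iteration or a different submodel.

Some nondegeneracy condition is needed in Theorem 1. On a three-point space the model has dimension two. Every smooth local foliation by exponential arcs then has orthogonal trajectories, and these are the level sets of a one-step parameter. Such foliations depend on an arbitrary function, so four values cannot be replaced by three.

For vector parameters, the triple
$$\Big(P(E),\ \int_Ep\log p\,d\mu,\ \int_{E^c}p\log p\,d\mu\Big)$$
is one-step for the exponential submodel, although it contains two separate entropies. It violates (N), because $1_E^2=1_E$.

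Several cases remain open. We have not classified the one-step parameters of the linear submodel without the extra conditions of Theorem 3, nor the vector parameters for the indices $-1$, $\frac12$ and $1$. Unbounded influence curves and restricted semiparametric models also lie outside our assumptions.
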